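# Logarithmically many receptor zones nearly maximize information in a steady linear Gaussian model of olfaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Odorants adsorb at different rates as air passes through the nose, so the placement of receptors affects what can be learned about an odor. Numerical optimization has shown that receptors that each detect one odorant in a straight duct should separate into zones. We treat arbitrary receptor tuning, correlated odors, and cavities of arbitrary shape, assuming steady flow, linear receptors, and Gaussian statistics. We prove that a long ideal duct reproduces the response of every cavity exactly when odorants share one diffusivity. In a duct, optimally placed receptor types never overlap if every pair of types detects odorants with at least three different adsorption lengths. Yet complete separation is unnecessary. For independent noise of fixed strength, $O(\log\kappa\,\log\zeta)$ fixed zones of well-mixed receptors come within any prescribed relative tolerance of the duct's optimum, up to a small additive error, however many types there are. Here $\kappa$ is the ratio of the extreme adsorption lengths and $\zeta$ is the signal-to-noise ratio. In the worst case, this many zones are needed in any cavity. For sensitivity matrices of fixed rank and large $\zeta$, we also find the largest information any cavity can transmit, including its prefactor. It grows as $\log^2\zeta$ when odorants differ in adsorption, and as $\log^3\zeta$ when they also differ in diffusivity.

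---

The walls of the nose remove odorants from inhaled air at rates that depend on the odorant. Mozell proposed that the nose thereby works as a chromatograph [1]. The proposal gained interest when olfactory receptors were found to be expressed in zones, each containing many intermingled types [2, 3]. Later maps distinguish more zones, which overlap [4, 5]. Receptor position correlates with the solubility of the ligands [5], although physiological tests have questioned whether adsorption patterns are actually used [6]. This raises two theoretical questions: how much information can such patterns carry, and how many zones are needed to read them?

Information theory has been used to optimize the sensitivities [7] and abundances [8] of receptors. Sen and Zwicker [9] added their positions. They modeled the nose as a straight duct with exponentially decaying odorant profiles. For uncorrelated odorants that each excite one receptor type, they found numerically that every type should occupy its own zone. They left realistic geometries open, and they suggested that broad tuning and retronasal smell are among the effects that blur zones. Taken literally, their optimum also requires as many zones as there are expressed types, which is several hundred.

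We here address these questions for steady flow, linear receptors, and Gaussian odors and noise. For odorants of equal diffusivity, we show that the exponential model contains every cavity exactly. In that model, broad tuning does not make optimal zones overlap. Our main result is that, for independent noise of fixed strength, a logarithmic number of well-mixed zones is nevertheless almost optimal for every sensitivity matrix. For sensitivity matrices of fixed rank, we finally derive the high signal-to-noise capacity over all cavities, allowing unequal diffusivities as well.

## I. RESULTS

Sections A and B introduce the model and reduce general cavities to a duct. Sections C and D describe optimal and nearly optimal receptor distributions, and section E determines the capacity. The proofs are given in the appendices.

### A. Transport and receptor placement define a linear channel

A *cavity* is a finite disjoint union $\Omega\subset\mathbb R^3$ of bounded Lipschitz domains, with a steady, Lipschitz continuous, divergence-free velocity $\boldsymbol u$. Let $u_\nu$ be its outward normal component. The inlet, outlet, and wall are the parts of the boundary where $u_\nu$ is negative, positive, and zero. Air enters every component of $\Omega$, and the total flux is $Q$. Branches, vortices, and dead ends are allowed.

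An odorant has a diffusivity $D>0$ and an adsorption coefficient $\gamma>0$. Its concentration $\chi$, relative to the ambient value, obeys

$$
\begin{aligned}
D\nabla^2\chi&=\boldsymbol u\cdot\nabla\chi&&\text{in }\Omega,\\
D\partial_\nu\chi&=-\gamma\beta\chi&&\text{on the wall},\\
D\partial_\nu\chi&=|u_\nu|(1-\chi)&&\text{at the inlet},\\
\partial_\nu\chi&=0&&\text{at the outlet}.
\end{aligned}\tag{1}
$$

The bounded function $\beta\ge0$ equals $1$ on the sensory epithelium $\Gamma$ and is arbitrary on the rest of the wall. At the inlet we prescribe the odorant flux [10], whereas Ref. [9] prescribes the concentration.

A *layout* consists of densities $n_j\ge0$ on $\Gamma$ for the receptor types $j=1,\dots,N_{\rm r}$. With $N_j=\int n_j$, we require

$$
\sum_j n_j\le n_{\max},\qquad \sum_jN_j\le N .\tag{2}
$$

A layout *has $K$ zones* if there are $K$ disjoint sets on each of which all $n_j$ are constant, and outside of which they vanish. A zone may contain many types, and a type may occur in several zones.

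Odorants $i=1,\dots,N_{\rm o}$ with ambient concentrations $c_i$ and profiles $\chi_i$ produce the glomerular excitations

$$
e_j=\sum_iA_{ji}c_i+\xi_j,\qquad A_{ji}=S_{ji}\int_\Gamma n_j\chi_i .\tag{3}
$$

The real sensitivity matrix $S$ is arbitrary and includes odorant-specific factors, such as partitioning into mucus. The odor is Gaussian with an arbitrary positive definite covariance $\Sigma$. Unless stated otherwise, the $\xi_j$ are independent Gaussian variables of fixed variance, which we scale to one. The mutual information in nats is

$$
I[A]=\tfrac12\ln\det(1+A\Sigma A^{T}).\tag{4}
$$

We quantify the signal-to-noise ratio by

$$
\zeta=Ns,\qquad s^2=\max_j\,\max_{-1\le f_i\le1}\operatorname{Var}\Bigl(\sum_iS_{ji}f_ic_i\Bigr),\tag{5}
$$

so that $s$ bounds the signal of a single receptor.

A *duct* is the model of Ref. [9], in which $\Gamma$ is an interval $0\le z<L$ and $\chi_i=e^{-z/\lambda_i}$. We allow $L=\infty$. The *ideal duct* has $L=\infty$ and adsorption lengths $\lambda_i=Q/\gamma_i$, where $z$ measures the wall area that the air has passed.

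### B. A duct reproduces every cavity when odorants diffuse equally fast

Profiles in a general cavity are far from exponential. However, the brain only receives their integrals against the receptor densities, and a duct can match all of these integrals at once.

**Theorem 1.** *Suppose all odorants have the same diffusivity. For every cavity and every layout $n$, there is a layout $\hat n$ on the ideal duct, with the same $Q$, the same bound $n_{\max}$, and the same counts $N_j$, such that*

$$
\int_\Gamma n_j\chi=\int_0^\infty\hat n_j(z)\,e^{-\gamma z/Q}\,{\rm d}z\qquad\text{for all }j\text{ and }\gamma.\tag{6}
$$

*Conversely, every matrix $A$ of the ideal duct is a limit of matrices realized by cavities with the same $Q$, $n_{\max}$, and $N$.*

The proof in Appendix A sorts molecules by how much wall contact they have had. Such contact distributions are known from reactor theory [10, 11] and from diffusion-controlled reactions [12]. The essential point here is that mass conservation preserves the packing constraint in Eq. (2). The new layout may be longer and sparser than the original, but it never exceeds $n_{\max}$.

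Since $A$ is unchanged, the equivalence also holds for non-Gaussian odors and for any downstream processing. For equal diffusivities, optimizing over shape, flow, and layout is thus a one-dimensional problem.

### C. Broad tuning does not make optimal zones overlap

We next ask whether different types should ever share a region. To include competing tasks, let $U$ be a finite-dimensional space of bounded functions on $\Gamma$ that contains the constants. We maximize $I+I_{\rm other}$, where $I_{\rm other}$ is any function of the integrals $\int n_j\psi$ with $\psi\in U$.

In a finite duct, we let $U$ be spanned by $1$ and the retronasal profiles $e^{-(L-z)/\lambda_i}$. Then $I_{\rm other}$ can describe retronasal information with any weight, as well as costs of receptors. For $L=\infty$, we let $U$ consist of the constants.

**Theorem 2.** *Let $S$ be arbitrary, and let the Gaussian odors and noise have arbitrary positive definite covariances.*

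*(i) Consider a layout in a cavity or duct that maximizes $I+I_{\rm other}$ locally in the supremum norm. If types $j$ and $k$ are both present on a set of positive measure, then on this set the profiles of the odorants that $j$ or $k$ detects span at most two dimensions modulo $U$.*

*(ii) In a duct, suppose every pair of types jointly detects odorants with at least three different $\lambda_i$. Then types do not overlap at any local maximum. At every global maximum, at most $N_{\rm r}^2N_{\rm o}$ points cut the duct into intervals that each contain at most one type.*

Purification theorems [13] imply that any layout can be replaced by an equally good one without overlap. Theorem 2 is stronger, since it shows that overlap strictly lowers the objective. The reason is that exchanging receptors of two types changes $I$ with a curvature whose negative part is removed by two linear conditions; see Appendix B.

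In the linear Gaussian duct, broad tuning and retronasal smell therefore do not cause mixing, although a type may occupy several bands.

### D. Logarithmically many well-mixed zones are nearly optimal

The exact optimum gives every expressed type its own territory. We now show that very little is lost with far fewer zones, whose boundaries need not even be adapted to the receptors.

**Theorem 3.** *Fix $0<\varepsilon\le1$, $\kappa\ge1$, $\lambda_{\min}>0$, $\zeta>0$, and $L\le\infty$. The duct of length $L$ contains*

$$
K\le C\,\varepsilon^{-2}\,\ln(2\kappa)\,\ln(2+\zeta/\varepsilon)\tag{7}
$$

*consecutive intervals with the following property, where $C$ is an absolute constant. Take any number of odorants with $\lambda_{\min}\le\lambda_i\le\kappa\lambda_{\min}$, any number of receptor types, and any $S$ and $\Sigma$ with signal-to-noise ratio at most $\zeta$. For every layout, with matrix $A$, there is a layout with these intervals as zones, and with no more receptors of any type, whose matrix $A'$ satisfies*

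$$
I[(1+\varepsilon)A']\ge I[A]-\varepsilon .\tag{8}
$$

*For the ideal duct and odorants of equal diffusivity, the original layout may lie in any cavity with flux $Q$.*

Raising all sensitivities by a fraction $\varepsilon$ thus compensates for the restriction to $K$ zones, up to $\varepsilon$ nats in total. Without this increase, Eq. (8) gives both

$$
I[A']\ge\frac{I[A]-\varepsilon}{(1+\varepsilon)^2}\qquad\text{and}\qquad I[A']\ge I[A]-\varepsilon(N_{\rm r}+1).\tag{9}
$$

The bound on $K$ depends on neither $N_{\rm r}$ nor $N_{\rm o}$.

Averaging each density over the zones does not prove the theorem, because information can reside in differences between excitations of relative size $1/\zeta$. In Appendix C, we instead match the responses to this precision with step functions that are allowed to be slightly negative. We then use convexity of the determinant in each row of $A$ to restore positivity.

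### E. The range of physical odorant properties sets the capacity

We finally determine how much information zones can supply. To separate their contribution from that of receptor chemistry, we bound the rank $r$ of $S$, which counts chemically independent sensors. This is also the situation of artificial noses that repeat a few sensor materials along a flow path [14]. With a single zone, $A$ has rank at most $r$, so $I\le\frac r2\ln(1+\zeta^2)$.

The result involves the rate

$$
\omega(\kappa)=\pi\,\frac{\mathsf K(1/\kappa)}{\mathsf K(\sqrt{1-\kappa^{-2}})},\qquad
\frac{\pi^2}{2\ln(4\kappa)}\le\omega(\kappa)\le\frac{\pi^2}{2\ln\kappa},\tag{10}
$$

where $\kappa>1$ and $\mathsf K$ is the complete elliptic integral of the first kind as a function of the modulus.

Fix $Q$, $N$, $n_{\max}$, $r$, and the ranges $\gamma_{\min}\le\gamma\le\kappa_1\gamma_{\min}$ and $D_{\min}\le D\le\kappa_2D_{\min}$, with $\kappa_1>1$. Set $d=1$ if $\kappa_2=1$ and $d=2$ otherwise, and write $\omega_k=\omega(\kappa_k)$ for $k\le d$. The *capacity* $I_{\max}(\zeta,K)$ is the supremum of $I$ over:

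- all cavities and all layouts with at most $K$ zones, where $K=\infty$ means no restriction;
- all finite sets of odorants in these ranges;
- all $N_{\rm r}$, $S$, and $\Sigma$ with $\operatorname{rank}S\le r$ and signal-to-noise ratio at most $\zeta$.

**Theorem 4.** *(i) Let $\operatorname{rank}S\le r$. Consider a duct whose $\lambda_i$ differ by at most a factor $\kappa>1$, or any cavity with odorants of equal diffusivity whose $\gamma_i$ do so. For every layout and every integer $p\ge0$, the singular values $\sigma_1\ge\sigma_2\ge\dots$ of $A\Sigma^{1/2}$ obey*

$$
\sum_{m>rp}\sigma_m^2\le4\zeta^2e^{-2p\,\omega(\kappa)} .\tag{11}
$$

*(ii) For $d=1$ or $d=2$, define*

$$
K_*=\frac{(\ln\zeta)^d}{d!\,\omega_1\cdots\omega_d},\qquad\phi=\min(1,K/K_*).\tag{12}
$$

*As $\zeta\to\infty$, uniformly in $K$,*

$$
I_{\max}(\zeta,K)=rK_*\ln\zeta\,\Bigl[\phi-\frac d{d+1}\,\phi^{1+1/d}+o(1)\Bigr].\tag{13}
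$$

In particular, the unrestricted capacity is

$$
I_{\max}\sim\frac{r\ln^2\zeta}{2\omega_1}\quad(d=1),\qquad
I_{\max}\sim\frac{r\ln^3\zeta}{6\,\omega_1\omega_2}\quad(d=2).\tag{14}
$$

To leading order, $K_*$ zones are necessary and sufficient to reach it. For $d=1$, one thin channel attains the capacity. For $d=2$, it is attained by parallel channels whose non-sensory entrance sections have different lengths. No duct with a bounded range of adsorption lengths can match this, by part (i).

Theorem 4 also shows that Eq. (7) has the right order in $\kappa$ and $\zeta$. For $d=1$, any cavity with $K\le\pi^{-2}\ln\kappa_1\ln\zeta$ zones has $\phi\le1/2$. It then asymptotically loses at least a quarter of the capacity, which is incompatible with Eq. (9) for $\varepsilon\le0.1$.

The limited resolution of Laplace inversion is well known [15]. The rate $\omega$ goes back to Zolotarev [16, 17], and our upper bounds use methods from the theory of widths of analytic functions [18, 19]. Theorem 4 shows that these limits bind every steady flow in every cavity, and that nonnegative receptor densities attain them.

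## II. DISCUSSION

We described optimal receptor placement for steady transport and a linear Gaussian channel. In a duct, the segregation found by Sen and Zwicker persists for broadly tuned receptors, correlated odors, and retronasal smell. However, a few well-mixed zones perform almost as well, and for equal diffusivities no other geometry performs better. Information maximization is therefore compatible with an epithelium in which hundreds of types share a much smaller number of zones.

The theory also limits what steady adsorption patterns can achieve. By Eq. (11), for $\zeta\ge1$ at most

$$
r\,\bigl\lceil 2\pi^{-2}\ln(4\kappa)\ln(2\zeta)\bigr\rceil
$$

independent signals exceed the noise. Take the illustrative value $\zeta=100$. The tenfold range of adsorption lengths estimated in Ref. [9] then permits at most $4$ signals per chemically independent sensor. Five decades of adsorption coefficients at equal diffusivity permit at most $14$, in any cavity. These numbers are comparable to reported zone counts [2–5], but this does not show that adsorption causes the observed zones.

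Several limitations remain. The constant in Eq. (7) and its dependence on $\varepsilon$ are not optimized. For unequal diffusivities in general cavities, we determined the capacity but not a counterpart of Theorem 3. The extremal channels use plug flow, and their area grows with $\ln\zeta$, so anatomical constraints may lower the capacity. Nonlinear receptors, moving mucus, and responses resolved in time lie outside the model. A linear sensor array that exceeds our bounds must use an effect that Eqs. (1) and (3) omit, since changing the shape of its cavity or its steady flow cannot suffice.

## Appendix A: Odorant transport

### 1. Reduction to the ideal duct

For $c,v\in H^1(\Omega)$, define

$$
a(c,v)=\int_\Omega(D\nabla c\cdot\nabla\bar v+\bar v\,\boldsymbol u\cdot\nabla c)+\int_{\rm in}|u_\nu|c\bar v+\gamma\int_{\rm wall}\beta c\bar v .
$$

Equation (1) means that $a(\chi,v)=\int_{\rm in}|u_\nu|\bar v$ for all $v$. Incompressibility gives

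$$
\operatorname{Re}a(c,c)=\operatorname{Re}D\int_\Omega|\nabla c|^2+\frac12\int_{\rm in\,\cup\,out}|u_\nu||c|^2+\operatorname{Re}\gamma\int_{\rm wall}\beta|c|^2 .
$$

The form is thus coercive for complex parameters with $\operatorname{Re}D>0$ and $\operatorname{Re}\gamma\ge0$. By the Lax–Milgram theorem, $\chi$ exists and is unique. It is continuous in $(\gamma,D)$, holomorphic in the interior of this range, and equal to $1$ at $\gamma=0$. Taking $v=\chi$ and using $\operatorname{Re}\chi\le(1+|\chi|^2)/2$ gives

$$
\operatorname{Re}D\int_\Omega|\nabla\chi|^2+\operatorname{Re}\gamma\int_{\rm wall}\beta|\chi|^2\le\frac Q2 .\tag{A1}
$$

Now let the parameters be real. If $a(c,v)\ge0$ for all $v\ge0$, then testing with the negative part $c^-$ gives $a(c^-,c^-)\le0$, so $c\ge0$. Applying this to $\chi$ and $1-\chi$ shows $0\le\chi\le1$. The derivatives $w_k=(-\partial_\gamma)^k\chi$ satisfy

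$$
a(w_k,v)=k\int_{\rm wall}\beta w_{k-1}\bar v\qquad(k\ge1),
$$

so they are nonnegative by induction.

Bernstein's theorem [20] states that a continuous function $F$ on $[0,\infty)$ with $(-\partial_\gamma)^kF\ge0$ for all $k\ge0$ is the Laplace transform of a unique finite positive measure. For each bounded $f\ge0$ on the wall, we can therefore write

$$
\int_{\rm wall}f\chi=\int e^{-\gamma t}\mu_f({\rm d}t),\qquad
\int_{\rm out}u_\nu\chi=Q\int e^{-\gamma t}\mu_{\rm out}({\rm d}t).
$$

Here $\mu_f$ is additive in $f$ and has mass $\int f$, while $\mu_{\rm out}$ is a probability measure.

The test function $v=1$ gives the mass balance $\gamma\int_{\rm wall}\beta\chi+\int_{\rm out}u_\nu\chi=Q$. Hence

$$
\int_{\rm wall}\beta\chi=Q\int\frac{1-e^{-\gamma t}}\gamma\,\mu_{\rm out}({\rm d}t)=Q\int_0^\infty e^{-\gamma t}\mu_{\rm out}\bigl((t,\infty)\bigr)\,{\rm d}t ,
$$

and uniqueness implies $\mu_\beta\le Q\,{\rm d}t$. Because $\sum_jn_j\le n_{\max}\beta$, we obtain

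$$
\sum_j\mu_{n_j}\le n_{\max}Q\,{\rm d}t .
$$

In the variable $z=Qt$, the measures $\mu_{n_j}$ thus have densities $\hat n_j$ with $\sum_j\hat n_j\le n_{\max}$ and $\int\hat n_j=N_j$. This proves Eq. (6).

### 2. Thin channels

The converse in Theorem 1 follows by truncating the layout at a large $z_1$ and applying the next lemma with $t=0$. We need $t>0$ in Appendix D. Define

$$
g(x)=\sum_{k=1,3,5,\dots}\frac8{\pi^2k^2}\,e^{-k^2x},\qquad g(0)=1.
$$

**Lemma 1.** *Fix $q>0$, $z_1>0$, $t\ge0$, and finitely many odorants. There are straight channels with flux $q$ and epithelial area $z_1$ whose profiles, as functions of the epithelial area $z$ passed, converge weakly in $L^2(0,z_1)$ to $g(tD)\,e^{-\gamma z/q}$.*

*Proof.* Take a square cross section of side $l$ and uniform velocity $q/l^2$. Three side walls have $\beta=0$. The fourth has an entrance section of length $z_0=4qt/\pi^2$ with $\beta=b/l$, followed by epithelium of length $z_1/l$. We first let $l\to0$ and then $b\to\infty$.

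Let $y\in(0,1)$ be the distance from the fourth wall in units of $l$. Let $z\in(-z_0,0)$ measure length in the entrance section and $z\in(0,z_1)$ measure epithelial area. The solution depends only on $y$ and $z$. For real $v$ vanishing at $z_1$, it obeys

$$
\iint\bigl[D(k_l\chi_yv_y+\epsilon_l\chi_zv_z)-q\chi v_z\bigr]+\gamma\int\tilde\beta\,(\chi v)|_{y=0}\,{\rm d}z=q\int v|_{z=-z_0}\,{\rm d}y .
$$

Here $(k_l,\epsilon_l,\tilde\beta)$ equals $(1,l^2,b)$ for $z<0$ and $(1/l,l^3,1)$ for $z>0$.

Equation (A1) bounds $\iint(k_l\chi_y^2+\epsilon_l\chi_z^2)$. Along a subsequence, $\chi$ therefore converges weakly in $L^2(-z_0,z_1;H^1(0,1))$, and its trace at $y=0$ converges weakly too. The term containing $\epsilon_l$ vanishes in the limit, and the limit $c$ is independent of $y$ for $z>0$.

Testing with $v=v(z)$ shows that the mean $\bar c=\int c\,{\rm d}y$ is continuous, with

$$
q\bar c'=-\gamma\tilde\beta\,c|_{y=0},\qquad\bar c(-z_0)=1.
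$$

Thus $c=\bar c(0)e^{-\gamma z/q}$ for $z>0$.

In the entrance section, we test with $\varphi(z)\psi_k(y)$, where $\varphi=0$ for $z\ge0$. The functions $\psi_k=\cos[\theta_k(1-y)]$, with $\theta_k\tan\theta_k=\gamma b/D$, form an orthogonal basis. The equation shows that mode $k$ of the initial profile $1$ decays at rate $D\theta_k^2/q$, so

$$
\bar c(0)=\sum_k\frac{(\int\psi_k)^2}{\int\psi_k^2}\,e^{-D\theta_k^2z_0/q}.
$$

This identifies the limit. As $b\to\infty$, the $\theta_k$ tend to the odd multiples of $\pi/2$, and the weights tend to those in $g$. Both sets of weights are nonnegative and sum to one, so $\bar c(0)\to g(tD)$. ∎

## Appendix B: Optimal layouts

We first prove Theorem 2(i). Let $W$ be spanned by $U$ and the profiles $\chi_i$ with $S_{ji}\ne0$ or $S_{ki}\ne0$. Suppose that $\dim W\ge\dim U+3$ after restriction to a set $O$ on which $n_j,n_k>0$.

The sets $O_\delta=O\cap\{n_j,n_k\ge\delta\}$ have finite measure and increase to $O$ as $\delta\to0$. The subspaces of functions vanishing almost everywhere on them stabilize, since $W$ has finite dimension. The dimension inequality therefore holds on some $O_\delta$. Let $X$ be the orthogonal complement of $U$ in $W$ with respect to $L^2(O_\delta)$, so $\dim X\ge3$.

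Extend $v\in X$ by zero, and replace $(n_j,n_k)$ by $(n_j+tv,n_k-tv)$. For small $|t|$, this is a layout with the same counts and the same $I_{\rm other}$. Its matrix is $A+tE$, where the only nonzero rows of $E$ are

$$
E_{ji}=S_{ji}\int v\chi_i,\qquad E_{ki}=-S_{ki}\int v\chi_i .
$$

If $E=0$, then $v$ is orthogonal to all of $W$, so $v=0$.

With the noise covariance $\Sigma^\xi$, define

$$
M=(\Sigma^\xi+A\Sigma A^T)^{-1},\qquad P=\Sigma-\Sigma A^TMA\Sigma,\qquad H=MA\Sigma E^T .
$$

Both $M$ and $P=[\Sigma^{-1}+A^T(\Sigma^\xi)^{-1}A]^{-1}$ are positive definite. Differentiating $\frac12\ln\det[\Sigma^\xi+(A+tE)\Sigma(A+tE)^T]$ at $t=0$ gives

$$
I'=\operatorname{tr}H,\qquad I''=\operatorname{tr}(MEPE^T)-\operatorname{tr}H^2 .
$$

Only columns $j$ and $k$ of $H$ are nonzero, so

$$
\operatorname{tr}H=H_{jj}+H_{kk},\qquad\operatorname{tr}H^2=H_{jj}^2+H_{kk}^2+2H_{jk}H_{kj}.
$$

Since $\dim X\ge3$, we can choose $v\ne0$ with $H_{jj}=H_{jk}=0$. At a local maximum $I'=0$, so also $H_{kk}=0$. Then $I''=\operatorname{tr}(MEPE^T)>0$, a contradiction. This proves (i).

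If all matrices are diagonal, $H_{jk}$ vanishes automatically and two dimensions suffice for the contradiction. This covers the case studied numerically in Ref. [9].

For (ii), recall that a nontrivial combination of $m$ distinct real exponentials has at most $m-1$ real zeros. Three different decaying exponentials are thus independent modulo $U$ on every set of positive measure, so (i) excludes overlap.

Now take a global maximum and a pair of types with $w=n_j+n_k\not\equiv0$. Let $\mathcal E$ be spanned by $U$ and all $\chi_i$, so $\dim\mathcal E\le2N_{\rm o}+1$. Write $m(f)$ for the vector of integrals of $f$ against a basis of $\mathcal E$. The set $Z=\{m(f):0\le f\le w\}$ is convex.

Suppose $m(n_j)$ were an interior point of $Z$. It would then equal $m(f_*)$ for some $f_*=(1-\tau)f+\tau w/2$ with $0\le f\le w$ and $0<\tau<1$. Replacing the pair by $(f_*,w-f_*)$ would give a global maximum with overlap, which is impossible.

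Hence $Z$ has a supporting hyperplane at $m(n_j)$. This means that $n_j$ maximizes $\int f\psi$ over $0\le f\le w$ for some nonzero $\psi\in\mathcal E$. Consequently, $n_k=0$ where $\psi>0$, and $n_j=0$ where $\psi<0$. Each $\psi$ has at most $2N_{\rm o}$ zeros, and cutting the duct at the zeros for all pairs proves (ii). ∎

## Appendix C: Well-mixed zones

For a partition of an interval into cells, let $\Pi$ replace a function by its average on each cell.

**Lemma 2.** *For every integer $p\ge1$ and $0<\eta\le1$, any bounded interval has a partition into at most $Cp/\eta$ subintervals and an integral operator $R$ with the following properties. Each $Rf$ is constant on the cells, $R$ has norm at most $\eta$ on both $L^1$ and $L^\infty$, and $f-\Pi f-Rf$ is orthogonal to all polynomials of degree at most $p$.*

*Proof.* We rescale to $[-1,1]$ and use two classical facts, each valid in both norms.

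First, polynomials $G$ of degree at most $2p$ obey the Bernstein and Markov inequalities [21],

$$
\|\sqrt{1-x^2}\,G'\|\le Cp\|G\|,\qquad\|G'\|\le Cp^2\|G\| .
$$

Second, the arithmetic means $T_k$ of the Legendre partial sums of degrees $0,\dots,k$ are uniformly bounded operators. This is Gronwall's theorem for zonal functions on the sphere [22]. The operator $P=2T_{2p-1}-T_{p-1}$ is therefore uniformly bounded. It has a symmetric kernel, fixes polynomials of degree at most $p$, and takes values in polynomials of degree less than $2p$.

Choose the cell endpoints $\cos(kh)$, with $h=\pi/J$ and $k=0,\dots,J$. The cell containing $x$ has length $\ell(x)\le h\sqrt{1-x^2}+h^2$. With $\Delta=1-\Pi$, we have $|\Delta G|\le\Pi(\ell|G'|)$. Since $\Pi$ is a contraction,

$$
\|\Delta P\|\le C(hp+h^2p^2)\le\eta/2
$$

in both norms, for a suitable $J\le C'p/\eta$. By duality, $P\Delta$ obeys the same bounds. Hence

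$$
R=\Pi\sum_{k\ge1}(P\Delta)^k
$$

has norm at most $\eta$. It has finite rank and a bounded kernel.

The function $w=\sum_{k\ge0}(P\Delta)^kf$ satisfies $f=w-P\Delta w$ and $\Pi w=\Pi f+Rf$. Thus $f-\Pi f-Rf=(1-P)\Delta w$, which is orthogonal to every polynomial fixed by the symmetric operator $P$. ∎

We now prove Theorem 3. By Theorem 1, it suffices to start from a layout in the duct.

**Choice of the zones.** Put $\delta=\varepsilon/3$ and $m=\lceil\log_2(2+2\zeta/\varepsilon)\rceil$. Consider the block $[0,m\lambda_{\min}]$ and the blocks $[y,2y]$ with $y=2^km\lambda_{\min}$ for $0\le k<\lceil\log_2\kappa\rceil$.

On each block, every profile $e^{-z/\lambda_i}$ is within $2^{-m}$ of its Taylor polynomial of degree $2m$ about the midpoint. On the first block, the remainder is at most

$$
\frac{(m/2)^{2m+1}}{(2m+1)!}\le(e/4)^{2m}\le2^{-m}.
$$

On $[y,2y]$, the profile is bounded by one on the complex disk with center and radius $3y/2$, so the remainder is at most $\sum_{k>2m}3^{-k}\le2^{-m}$. Beyond the last block, the profile itself is at most $e^{-m}$.

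Intersect the blocks with $[0,L)$ and apply Lemma 2 to each, with $p=2m$ and $\eta=\delta^2$. The cells are the zones, and their number obeys Eq. (7). Let $\Pi$ and $R$ act block by block and give zero beyond the last block.

**Signed densities.** The step functions $\tilde n_j=\Pi n_j+Rn_j$ satisfy $\int|\tilde n_j|\le2N_j$. They have the same polynomial moments up to degree $2m$ as $n_j$ on every block, so

$$
\Bigl|\int(\tilde n_j-n_j)\,e^{-z/\lambda_i}\,{\rm d}z\Bigr|\le3\cdot2^{-m}N_j .
$$

By Eq. (5), row $\boldsymbol a_j$ of $A\Sigma^{1/2}$ changes by at most $3\cdot2^{-m}sN_j$ in Euclidean norm. With $G_j=1+\sum_{k\ne j}\boldsymbol a_k\boldsymbol a_k^T$, we have

$$
e^{2I}=\det G_j\,\bigl(1+\boldsymbol a_j^TG_j^{-1}\boldsymbol a_j\bigr).\tag{C1}
$$

Since $G_j\ge1$, the information has Lipschitz constant at most $1/2$ in each row. The matrix $\tilde A$ of the signed densities therefore obeys

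$$
I[\tilde A]\ge I[A]-\tfrac32\,2^{-m}\zeta\ge I[A]-\varepsilon .
$$

**Positive densities.** Equation (C1) also shows that $e^{2I}$ is an even, convex function of each row. In terms of positive and negative parts,

$$
\tilde n_j=\frac1{1+\delta}\Bigl[(1+\delta)\,\tilde n_j^+\Bigr]+\frac\delta{1+\delta}\Bigl[-(1+\delta)\,\frac{\tilde n_j^-}\delta\Bigr].
$$

For at least one choice $w_j\in\{\tilde n_j^+,\tilde n_j^-/\delta\}$, replacing $\tilde n_j$ by $(1+\delta)w_j$ thus does not decrease $I$. We make these replacements one type at a time.

Let $|R|$ be the operator whose kernel is the absolute value of the kernel of $R$. It has the same norms as $R$ on $L^1$ and $L^\infty$. Since $\Pi n_j\ge0$, either choice satisfies

$$
0\le w_j\le\Pi n_j+\delta^{-1}|R|n_j .
$$

Consequently, $\sum_jw_j\le(1+\delta)n_{\max}$ and $\int w_j\le(1+\delta)N_j$.

The densities $n_j'=w_j/(1+\delta)$ therefore form a layout with the required zones and counts. Its matrix satisfies $I[(1+\delta)^2A']\ge I[A]-\varepsilon$. Since $(1+\delta)^2\le1+\varepsilon$, Eq. (8) follows. ∎

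## Appendix D: Capacity

We use the solution of Zolotarev's problem [16, 17] in the following form. For an interval $[a,\kappa a]$ with $a>0$, consider the products $B(x)=\prod_{k=1}^p(x-x_k)/(x+x_k)$ with all $x_k$ in the interval. Then

$$
e^{-p\,\omega(\kappa)}\le\min_{x_1,\dots,x_p}\ \max_{a\le x\le\kappa a}|B(x)|\le2e^{-p\,\omega(\kappa)} .\tag{D1}
$$

The square of the middle expression is the Zolotarev number bounded in Eq. (3.1) and Corollary 3.2 of Ref. [17].

We also use a rank bound. If functions $F_j$ of the odorant parameters all lie in a space of dimension $k$, then the matrix with entries $S_{ji}F_j(\gamma_i,D_i)$ has rank at most $rk$. Indeed, it is a sum of $k$ matrices obtained by rescaling the rows and columns of $S$. In particular, a layout with $K$ zones has $\operatorname{rank}A\le rK$.

### 1. Equal diffusivities

By Theorem 1, it suffices to prove Theorem 4(i) for a duct. The function $F_j(x)=\int n_je^{-xz}\,{\rm d}z$ is holomorphic and bounded by $N_j$ for $\operatorname{Re}x>0$. Choose the optimal $B$ in Eq. (D1) for an interval containing all $1/\lambda_i$.

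For a bounded holomorphic $F$, let $\mathcal RF$ be $B$ times the Poisson integral of the boundary values of $F/B$. Since $|B|=1$ on the imaginary axis, $|\mathcal RF_j|\le2N_je^{-p\omega}$ on the interval. By symmetry, $\mathcal RF_j$ is real there.

If $F$ vanishes at the zeros of $B$, counted with multiplicity, then $\mathcal RF=F$. The map $1-\mathcal R$ thus has rank at most $p$. Hence $A\Sigma^{1/2}$ differs from a matrix of rank at most $rp$ by a matrix whose rows have norms at most $2sN_je^{-p\omega}$. The Eckart–Young theorem and $\sum_jN_j^2\le N^2$ give Eq. (11).

### 2. Upper bound on the capacity

Put $k_0(\tau)=\tau^d/(d!\,\omega_1\cdots\omega_d)$. We claim that for each $\eta>0$ there is a constant $C\ge1$, depending only on $\eta$ and the fixed parameters, such that for all $\tau\ge0$

$$
\sum_{m>rk(\tau)}\sigma_m^2\le C^2\zeta^2e^{-2\tau},\qquad k(\tau)=(1+\eta)k_0(\tau)+C .\tag{D2}
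$$

For $d=1$, this follows from Eq. (11).

For $d=2$, let $F_j(\gamma,D)=\int n_j\chi$. The Cauchy–Schwarz inequality and Eq. (A1) give, in every cavity,

$$
\sum_j|F_j|^2\le Nn_{\max}\int_\Gamma|\chi|^2\le\frac{Nn_{\max}Q}{2\operatorname{Re}\gamma}.
$$

Fix $0<\omega_k'<\omega_k$ and a small $\gamma_0>0$. Map the half-planes $\operatorname{Re}\gamma>\gamma_0$ and $\operatorname{Re}D>0$ onto unit disks. In the Hardy space $H^2$ of the bidisk, we then have $\sum_j\|F_j\|^2\le C$.

For sufficiently small $\gamma_0$ and large fixed $p$, Eq. (D1) supplies Blaschke products $B_1$ and $B_2$ of degree $p$ with $|B_k|\le e^{-p\omega_k'}$ on the respective parameter intervals. Let $\mathcal K_k$ be the $p$-dimensional orthogonal complement of $B_kH^2$ in the Hardy space of one disk. That space is the orthogonal sum of the $B_k^m\mathcal K_k$ with $m\ge0$. Therefore

$$
F_j=\sum_{\alpha\in\mathbb N_0^2}B_1^{\alpha_1}B_2^{\alpha_2}f_{j\alpha},\qquad f_{j\alpha}\in\mathcal K_1\otimes\mathcal K_2,\qquad\sum_\alpha\|f_{j\alpha}\|^2=\|F_j\|^2 .
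$$

The terms with $p\,\alpha\cdot\omega'\le\tau$ lie in a space of dimension $\tau^2/(2\omega_1'\omega_2')+O(1+\tau)$. Point evaluations are uniformly bounded on the compact parameter range. By the Cauchy–Schwarz inequality, the sum of the other terms is there at most $C\|F_j\|(1+\tau)^{1/2}e^{-\tau}$.

We apply Eq. (5) to the real and imaginary parts of this remainder and use the rank bound as before. Taking $\omega'$ close to $\omega$, and slightly rescaling $\tau$ to absorb the factor $(1+\tau)^{1/2}$, proves Eq. (D2).

Next, we have

$$
I\le\sum_m\max(0,\ln\sigma_m)+\frac12\sum_m\min(1,\sigma_m^2).
$$

The second sum is $O(\ln^d\zeta)$ by Eq. (D2) with $\tau=\ln(C\zeta)$. For the first sum, note that $\sigma_1\le\zeta$, and that at most $r\min\{K,k(\tau)\}$ singular values exceed $C\zeta e^{-\tau}$. Integrating this count over $0\le\tau\le\ln(C\zeta)$, and using that $\eta$ is arbitrary, gives

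$$
I_{\max}\le r\int_0^{\ln\zeta}\min\{K,k_0(\tau)\}\,{\rm d}\tau+o(\ln^{d+1}\zeta)\tag{D3}
$$

uniformly in $K$. The integral term equals the leading term in Eq. (13).

### 3. Channels that attain the bound

**Lemma 3.** *Fix an interval $[a,\kappa a]$ with $a>0$ and $\kappa>1$. For each integer $p\ge1$, put $h=1/(p\kappa a)$. There are a set $X$ of at most $p^2$ points in the interval and an integer $J=O(p^2)$ such that both matrices*

$$
V=\bigl(e^{-jhx}\bigr),\qquad W=\bigl(g(jhx)\bigr),\qquad1\le j\le J,\quad x\in X,
$$

*have singular values $\sigma_m\ge c\,e^{-(m-1)\omega(\kappa)}$ for $1\le m\le p$, with an absolute constant $c>0$.*

*Proof.* For each $m\le p$, choose $x_1,\dots,x_m$ to maximize $\prod_{i<k}|x_i-x_k|/(x_i+x_k)$. Let $X$ be the union of these sets. Each point maximizes the product of the factors that contain it, so Eq. (D1) gives

$$
\prod_{k\ne i}\frac{|x_i-x_k|}{x_i+x_k}\ge e^{-(m-1)\omega}.
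$$

First take $J=\infty$ and put $y_i=e^{-hx_i}$. These $m$ columns of $V$ have the Gram matrix $G_{ik}=y_iy_k/(1-y_iy_k)$. Cauchy's determinant formula gives

$$
(G^{-1})_{ii}=(y_i^{-2}-1)\prod_{k\ne i}\frac{\sinh^2[h(x_i+x_k)/2]}{\sinh^2[h(x_i-x_k)/2]} .
$$

Using $t\le\sinh t\le te^t$ for $t\ge0$, and $y_i^{-2}-1\le e^2/p$, we find $\operatorname{tr}G^{-1}\le e^4e^{2(m-1)\omega}$. Hence $\sigma_m(V)\ge e^{-2}e^{-(m-1)\omega}$.

Next, $W=TV$, where

$$
(Tv)_j=\sum_{k=1,3,5,\dots}\frac8{\pi^2k^2}\,v_{k^2j}.
$$

Passing to a subsequence is a contraction on $\ell^2$, and the weights sum to one. Separating the term $k=1$ thus gives $\|Tv\|\ge(16/\pi^2-1)\|v\|$, which proves the bound for $W$.

Finally, the entries in row $j$ of either matrix are at most $e^{-j/(p\kappa)}$. If $J$ is a sufficiently large multiple of $p^2$, deleting the later rows changes each singular value by less than half of these lower bounds. ∎

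Take $p=1+\lceil\ln\zeta/\min_k\omega_k\rceil$. Apply Lemma 3 to the range of $\gamma$ and, if $d=2$, to the range of $D$. This gives sets $X_k$, spacings $h_k$, and integers $J_k$.

For $d=1$, use one channel from Lemma 1 with $q=Q$ and $t=0$. For $d=2$, use $J_2$ parallel channels with $q=Q/J_2$ and $t=h_2,2h_2,\dots,J_2h_2$. In each channel, the candidate zones are the intervals $[jqh_1,(j+1)qh_1]$ with $1\le j\le J_1$. Their total number is $J=p^{O(1)}$, and their total area is $\mathcal A=O(p)$.

Take $r$ classes of odorants, all independent with unit variance. Each class contains one odorant for each of the $M\le p^{2d}$ points of $X_1$, or of $X_1\times X_2$ if $d=2$.

Each candidate zone has one receptor type of its own for each class, at density $\rho=\min(n_{\max},N/\mathcal A)/r$. This type has sensitivity $\zeta/(N\sqrt M)$ to all odorants of its class and zero to the others. Then Eq. (2) holds, $S$ has rank $r$, and the signal-to-noise ratio is $\zeta$.

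By Lemma 1, cavities approximate a matrix $A$ that consists of $r$ identical diagonal blocks $Y$. Each block equals $V$, or $V\otimes W$ if $d=2$, with its columns multiplied by

$$
\frac{\zeta\rho\,q\,(1-e^{-\gamma h_1})}{N\sqrt M\,\gamma}\ge\zeta\,p^{-O(1)} .
$$

By Lemma 3, we can index $p^d$ of the singular values of $Y$ by $\alpha\in\{0,\dots,p-1\}^d$ so that they are at least $\zeta\,p^{-O(1)}e^{-\alpha\cdot\omega}$.

Put $K'=\min(K,\lfloor K_*\rfloor)$. The principal minors of $YY^T$ of order $K'$ sum to the elementary symmetric polynomial of that order in its eigenvalues. Some choice $Y'$ of $K'$ rows therefore satisfies

$$
\det(Y'Y'^T)\ge J^{-K'}\prod_{m\le K'}\sigma_m(Y)^2 .
$$

Keep only the corresponding zones. The number of $\alpha\in\mathbb N_0^d$ with $\alpha\cdot\omega\le\tau$ is at least the volume $k_0(\tau)$ of this simplex. For $\tau\le\ln\zeta$, all of them lie in $\{0,\dots,p-1\}^d$. Since $I$ is continuous in $A$, we conclude that

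$$
I_{\max}\ge\frac r2\ln\det(Y'Y'^T)\ge r\int_0^{\ln\zeta}\min\{K,k_0(\tau)\}\,{\rm d}\tau-O(p^d\ln p).
$$

The error is $o(\ln^{d+1}\zeta)$, uniformly in $K$. Together with Eq. (D3), this proves Theorem 4(ii). ∎
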